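# Exactly Independent Gaussian Multi-Sampling under Pure and Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private multi-sampler turns $n$ samples from an unknown distribution into $m$ exactly i.i.d. samples from a nearby one. Cheu and Nayak introduced this task, solved it for Gaussians by repeating a single-sampler $m$ times, and asked whether the factor of $m$ is avoidable. Zare Moayedi, Yassaee and Ebrahimi recently avoided it under approximate differential privacy (DP), spending part of $\delta$ to repair the dependence among the outputs. We settle the question for pure DP and zero-concentrated DP (zCDP), where there is no $\delta$ to spend.

Consider $d$-dimensional Gaussians with mean of norm at most $R$, and with covariance either equal to $I$ or between $I$ and $\kappa I$. Assume $R\ge32\sqrt d$, $\kappa\ge2$, $\varepsilon\le1$ and error $\alpha\le1/4$. Up to polylogarithmic factors in all parameters, including $R$ and $\kappa$, the sample complexity under $\frac{\varepsilon^2}{2}$-zCDP is $m+\sqrt{md}/\varepsilon$ in the first case and $m+d\sqrt m/\varepsilon$ in the second. Under pure DP it is $md/\varepsilon$ in both, so repetition is nearly optimal. The bounds hold for weak and for strong multi-sampling. We make no claim of computational efficiency.

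## 1 Introduction

Raskhodnikova et al. (2021) observed that privately producing one sample from a distribution can be much cheaper than privately learning it. Ghazi et al. (2023) and Iverson et al. (2025) established this for Gaussians. Cheu and Nayak (2024) extended the task to $m$ outputs, which must be exactly independent and identically distributed. A *weak* multi-sampler is accurate on each output, and a *strong* one is accurate on the whole batch. Their Gaussian algorithms use fresh data for every output, and they ask whether the resulting factor of $m$ is necessary.

The closest work to ours is by Zare Moayedi et al. (2026). They give a polynomial-time $(\varepsilon,\delta)$-DP strong multi-sampler for arbitrary Gaussians with $\tilde O(m+d\sqrt m/\varepsilon)$ samples, and a nearly matching lower bound for joint accuracy. Their algorithm resamples the data from stabilized statistics. To restore independence it takes a non-private branch with probability at most $\delta$. Such a branch is not allowed under pure DP or zCDP. Hiding it behind independent noise on each output would call for $\delta$ exponentially small in $md$, which turns the hidden $\log(1/\delta)$ factors into polynomial ones.

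We show that the answer for zCDP is the opposite of the answer for pure DP.

### 1.1 Our Results and Techniques

1. **Exact independence without $\delta$.** Suppose a private algorithm approximates an ideal sampler at every output, on average over datasets with a given sufficient statistic. Lemma 4 makes it exact by multiplying each output probability by a factor close to 1, which preserves zCDP.

2. **zCDP multi-samplers.** For bounded mean, we give strong multi-samplers with $\tilde O(m+\sqrt{md}/\varepsilon)$ samples when the covariance is known (Theorem 5) and $\tilde O(m+d\sqrt m/\varepsilon)$ samples when it is bounded (Theorem 11). The second result is the harder one, because zCDP constrains even very unlikely outputs. We show that randomized response bounds the gradient of the log-likelihood at *every* output. A pure-DP envelope then controls the unlikely outputs while leaving each individual probability unchanged on most datasets.

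3. **Lower bounds for weak multi-sampling.** Divergences between product distributions add, so the $m$ outputs must share one privacy budget. For $\alpha\le1/4$ and $R\ge32\sqrt d$, pure DP requires $\Omega(md\log(R/\sqrt d)/\varepsilon)$ samples (Theorem 15). Repeating a suitable single-sampler nearly matches this (Theorem 13). Theorems 15 and 16 also give the matching zCDP bounds. For known covariance, $\alpha\le1/4$ and $R\ge32dm/(\alpha\varepsilon)$, the zCDP sample complexity is $\Theta(m+\sqrt{md\log R}/\varepsilon)$, with no hidden logarithms.

Table 1 collects the results. Tildes hide polylogarithmic factors in $d,m,R,\kappa,1/\alpha,1/\varepsilon$.

| Covariance | Privacy | Cheu and Nayak (weak, $R=O(\sqrt d)$) | This work (weak and strong) |
|---|---|---|---|
| $I$ | pure DP | $\tilde O(md^{3/2}/\alpha\varepsilon)$ | $\tilde\Theta(md/\varepsilon)$ |
| $I$ | zCDP | $\tilde O(m\sqrt d/\varepsilon)$ | $\tilde\Theta(m+\sqrt{md}/\varepsilon)$ |
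| $I\preceq\Sigma\preceq\kappa I$ | pure DP | none | $\tilde\Theta(md/\varepsilon)$ |
| $I\preceq\Sigma\preceq\kappa I$ | zCDP | $\tilde O_\kappa(md^{3/2}/\alpha\varepsilon^2)$ | $\tilde\Theta(m+d\sqrt m/\varepsilon)$ |

*Table 1: Sample complexity for $\varepsilon\le1$. The lower bounds assume $\alpha\le1/4$, $R\ge32\sqrt d$ and, for unknown covariance, $\kappa\ge2$.*

Several ingredients come from earlier work. We use propose-test-release (Dwork and Lei, 2009), resampling from a sufficient statistic (Axelrod et al., 2024), the stable weights of Brown et al. (2023), and the extension formula of Borgs et al. (2018). Zare Moayedi et al. already combine the first three. They also append a constant coordinate to the data, exploit the $\sqrt m$ fluctuation of the privacy loss, make room for rejection through independent omissions, and control deletions by determinant ratios. What is new in our algorithms is the multiplicative correction, the gradient bound, and the analysis of the envelope.

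Our lower bounds build on packing (Hardt and Talwar, 2010; Bun and Steinke, 2016), score attacks (Cai et al., 2023), and the comparison of mutual and Fisher information (Aras et al., 2019). In the local model, Asoodeh (2026) likewise uses the fact that independent outputs split a pure privacy budget.

### 1.2 Open Questions

- Can the zCDP bounds be attained in polynomial time?
- For bounded covariance, our upper bounds have higher powers of $\log R$ and $\log\kappa$ than our lower bounds. Which powers are correct?

## 2 Preliminaries

### 2.1 Conventions

Throughout, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$, $R\ge0$ and $\kappa\ge1$. For known covariance, $\kappa=1$. Put
$$L=\Big\lceil C_0\ln\frac{2dm\kappa(R+1)}{\alpha\varepsilon}\Big\rceil,\qquad K=dL,\qquad\gamma=\frac{\alpha}{4m},\qquad\tau=c_0\varepsilon .$$
The sample size $n$ will carry a leading constant $C_1$. We choose $c_0$ small, then $C_1$ large, and finally $C_0$ large. In particular, $n$, $m/\gamma$ and $1/\tau$ are at most $e^{L/50}$. The letters $c,C$ denote positive absolute constants that do not depend on these three choices.

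We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\xi\|_{L^s}=(\mathbb E|\xi|^s)^{1/s}$. If $g_1,\dots,g_n\sim N(0,I_d)$ are independent, then $\mathbb Ee^{\|g_i\|^2/4}=2^{d/2}$. By Markov's inequality and a union bound, the set $\mathcal O=\{i:\|g_i\|^2>19K\}$ satisfies
$$\Pr[|\mathcal O|\ge k]\le e^{-3Kk}.\tag{1}$$

### 2.2 Differential Privacy

Datasets are neighbors if they differ in one entry, and $A_x$ is the output distribution of algorithm $A$ on $x$. The algorithm is *$\varepsilon$-DP* if $A_x\le e^\varepsilon A_{x'}$ for all neighbors. It is *$\rho$-zCDP* if the Rényi divergences satisfy $D_\lambda(A_x\|A_{x'})\le\lambda\rho$ for all neighbors and all $\lambda>1$.

We use three facts from Bun and Steinke (2016). zCDP parameters add under composition. Every $\varepsilon$-DP algorithm is $\varepsilon^2/2$-zCDP. Under $\rho$-zCDP, datasets at Hamming distance $k$ give KL divergence at most $k^2\rho$.

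**Lemma 1.**

(a) *Suppose that for all neighbors, $A_x$ and $A_{x'}$ are mutually absolutely continuous, and the loss $\mathcal L=\ln(dA_x/dA_{x'})$ satisfies $A_x(\mathcal L>u)\le Ce^{-cu^2/\tau^2}$ for $u>0$. Then $A$ is $O(\tau^2)$-zCDP.*

(b) *If $A$ is $\rho$-zCDP and $e^{-\eta}A_x\le A^*_x\le e^\eta A_x$ for all $x$, then $A^*$ is $(2\rho+3\eta)$-zCDP.*

*Proof.* (a) Since $A_x(\mathcal L<-u)\le A_{x'}(\mathcal L<-u)$, both tails of $\mathcal L$ are sub-Gaussian at scale $O(\tau)$. From $\mathbb Ee^{-\mathcal L}=1$ we get $\mathbb E\mathcal L=\mathbb E[e^{-\mathcal L}-1+\mathcal L]=O(\tau^2)$. So $\ln\mathbb Ee^{s\mathcal L}=O((s+s^2)\tau^2)$ for $s>0$. Take $s=\lambda-1$.

(b) For $\lambda\ge2$, the divergence grows by at most $\frac{2\lambda-1}{\lambda-1}\eta\le3\eta$. For $\lambda<2$, use $D_\lambda\le D_2$. ∎

### 2.3 Definitions of Sampling Tasks

**Definition 2** (Cheu and Nayak, 2024). An algorithm performs *weak $(m,\alpha)$-sampling* for a class $\mathcal D$ if, given $n$ i.i.d. samples from any $\mathbf D\in\mathcal D$, its output has law $\hat{\mathbf D}^{\otimes m}$ for some $\hat{\mathbf D}$ with $\|\mathbf D-\hat{\mathbf D}\|_{TV}\le\alpha$. It performs *strong $(m,\alpha)$-sampling* if also $\|\mathbf D^{\otimes m}-\hat{\mathbf D}^{\otimes m}\|_{TV}\le\alpha$.

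The class $N^d(\le R,\preceq\kappa)$ consists of the Gaussians $N(\mu,\Sigma)$ on $\mathbb R^d$ with $\|\mu\|\le R$ and $I\preceq\Sigma\preceq\kappa I$. We write $N^d(\le R,I)$ when $\kappa=1$.

#### 2.3.1 Randomized Response on a Grid

Cut the centered cube of half-width $R+\sqrt{2\kappa\ln(2d/\gamma)}$ into equal cubic cells of side at most $\gamma/d$. At most $\gamma e^K$ cells are needed. Let $\mathsf{RR}(z)$ return the cell nearest to $z$ with probability $1-\gamma$, and a uniform cell otherwise.

Let $\mathbf U$ be uniform on $m$-tuples of cells. If $P$ arises by applying $\mathsf{RR}$ independently to $m$ possibly dependent points, then
$$P(y)\ge\gamma^m\mathbf U(y)\ge e^{-Km}\quad\text{for all }y.\tag{2}$$

**Lemma 3.** *Suppose an algorithm has output law exactly $\mathsf{RR}(\mathbf D)^{\otimes m}$ for every $\mathbf D\in N^d(\le R,\preceq\kappa)$. Drawing a uniform point from each output cell then gives a strong $(m,\alpha)$-sampler, with error at most $3\gamma$ per output.*

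*Proof.* The outputs are i.i.d. Randomized response contributes error at most $\gamma$, and so does the mass outside the cube. Averaging the density $f$ of $\mathbf D$ over grid cells, one coordinate at a time, changes it in $L^1$ by at most $\frac\gamma d\sum_i\int|\partial_if|\le\gamma$, because $\Sigma\succeq I$. Finally, $3m\gamma\le\alpha$. ∎

Our algorithms therefore output tuples $y$ of cells.

## 3 DP Sampling Algorithms for Known Covariance

### 3.1 Building-block: Exact Correction

The following lemma can be viewed as a linearized form of matrix scaling.

**Lemma 4.** *Let $T=T(X)$ be a statistic such that the conditional law of the dataset $X$ given $T$ is the same throughout the class. Let $(P_t)$ be fully supported distributions on a finite set. Suppose $A$ is $\rho$-zCDP and, for almost every $t$ and every $y$,*
$$\mathbb E\Big[\,\Big|\frac{A_X(y)}{P_t(y)}-1\Big|\ \Big|\ T=t\Big]\le\eta\le\frac18 .$$
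*Then there is a $(2\rho+24\eta)$-zCDP algorithm $A^*$ with $\mathbb E[A^*_X\mid T]=P_T$ almost surely.*

*Proof.* Fix such a $t$ and condition on $T=t$. Write $a_x(y)=A_x(y)/P_t(y)$, and let $A_x[g]$ be the mean of a function $g$ under $A_x$. Let $\mathcal V=\{g:P_t[g]=0\}$, with the supremum norm. Define
$$(\Phi g)(y)=\mathbb E\big[a_X(y)\,(g(y)-A_X[g])\big].$$
Summing against $P_t$ shows that $\Phi$ maps $\mathcal V$ to itself. For $g\in\mathcal V$,
$$(\Phi g-g)(y)=\mathbb E\big[(a_X(y)-1)(g(y)-A_X[g])\big]-\mathbb E\big[A_X[g]-P_t[g]\big].$$
The two terms are at most $2\eta\|g\|_\infty$ and $\eta\|g\|_\infty$ in absolute value. So $\Phi$ is invertible on $\mathcal V$ by a Neumann series, and $\|\Phi^{-1}\|\le2$.

The function $1-\mathbb Ea_X$ lies in $\mathcal V$ and has norm at most $\eta$. Let $g=\Phi^{-1}(1-\mathbb Ea_X)$. For datasets with $T(x)=t$, set
$$A^*_x(y)=A_x(y)\,\big(1+g(y)-A_x[g]\big).$$
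These numbers sum to 1, and the last factor lies in $[1-4\eta,1+4\eta]\subseteq[e^{-8\eta},e^{8\eta}]$. Moreover, $\mathbb EA^*_X=P_t\cdot(\mathbb Ea_X+\Phi g)=P_t$. For exceptional $t$, keep $A^*_x=A_x$. Privacy follows from Lemma 1(b). ∎

### 3.2 Strong Multi-Sampling, zCDP

For $t\in\mathbb R^d$, let $(Z_1,\dots,Z_m)$ be Gaussian with mean $(t,\dots,t)$ and covariance $(I_m-\mathbf 1\mathbf 1^\top/n)\otimes I_d$. Let $P_t$ be the law of $(\mathsf{RR}(Z_j))_j$. If $\bar X$ is the mean of $n$ samples from $\mathbf D=N(\mu,I)$, then $\mathbb EP_{\bar X}=\mathsf{RR}(\mathbf D)^{\otimes m}$.

To make this private we replace $\bar X$ by a Huber (1964) estimator. Let $r=\sqrt{19K}$. Let $\psi(u)=u^2/2$ for $u\le4r$, continued with slope $4r$ afterwards.

> **Algorithm 1: Known covariance, before correction**
>
> **Input:** $x_1,\dots,x_n\in\mathbb R^d$, where $n=\lceil C_1(m+\sqrt{mK}/\tau)\rceil$
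>
> 1. Let $\Delta(x)$ be the least number of points left outside a ball of radius $r$.
> 2. Let $\hat t(x)$ be the minimizer of $\sum_i\psi(\|x_i-t\|)$ closest to $\bar x$.
> 3. If $\Delta(x)+N(0,\tau^{-2})\le n/8$, return $y\sim P_{\hat t(x)}$. Otherwise return $y\sim\mathbf U$.

**Theorem 5.** *There is an $\frac{\varepsilon^2}{2}$-zCDP strong $(m,\alpha)$-sampler for $N^d(\le R,I)$ with sample complexity $O(m+\sqrt{mdL}/\varepsilon)$.*

*Proof.* We need two estimates. First, the Gaussian shift formula gives $D_\lambda(P_t\|P_{t'})\le\lambda m\|t-t'\|^2$. Hölder's inequality and (2) then bound $\ln(P_t(y)/P_{t'}(y))$ by $\lambda m\|t-t'\|^2+Km/\lambda$. For $0<\lambda\le1$ this bound follows from (2) alone. Optimizing $\lambda$,
$$\big|\ln(P_t(y)/P_{t'}(y))\big|\le\min\big(Km,\ 2m\sqrt K\,\|t-t'\|\big).\tag{3}$$

Second, suppose a ball of radius $r$ contains all but $k\le n/4$ points, and let $t_0$ be the mean of those inside. The objective in step 2 is convex, and it is $\frac{3n}4$-strongly convex on the concentric ball of radius $3r$. Its gradient at $t_0$ has norm at most $4rk$. So the minimizer is unique, lies in the larger ball, and satisfies
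$$\|\hat t-t_0\|\le\frac{16rk}{3n}.\tag{4}$$

*Privacy.* Let $x,x'$ be neighbors, and let $p$ denote the probability of passing the test. If $\min(\Delta(x),\Delta(x'))\le n/4-1$, one ball serves both datasets. The two gradients differ by at most $8r$, so $\|\hat t(x)-\hat t(x')\|\le11r/n$. The test and the draw then each contribute at most $\lambda\tau^2/2$ to $D_\lambda$.

Otherwise $p\le e^{-\tau^2n^2/200}\le e^{-3Km}$ on both datasets. Both output laws are then within a factor $1\pm e^{-2Km}$ of $\mathbf U$, and hence within a factor $e^\tau$ of each other. So Algorithm 1 is $\tau^2$-zCDP.

*Independence.* Let $X_i=\mu+g_i$. By (2) and (3), for every $y$,
$$\Big|\frac{A_X(y)}{P_{\bar X}(y)}-1\Big|\le(1-p)e^{Km}+\exp\Big(\min\big(Km,\,2m\sqrt K\|\hat t-\bar X\|\big)\Big)-1 .$$
The right side is translation invariant, so it is independent of $\bar X$. We bound its unconditional mean.

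By (1), the event $|\mathcal O|>n/16$ has probability at most $e^{-3Km}$, and it contributes at most $2e^{-2Km}$. Outside that event $1-p\le e^{-3Km}$, and (4) gives $\|\hat t-\bar X\|\le\frac8n\sum_{i\in\mathcal O}\|g_i\|$. Since $n\ge C_1m$, the exponent is then at most $\sum_{i\in\mathcal O}\|g_i\|^2/20$. Also,
$$\mathbb E\exp\Big(\sum_{i\in\mathcal O}\|g_i\|^2/20\Big)\le\big(1+2^{d/2}e^{-19K/5}\big)^n\le1+e^{-K}.$$
Lemma 4 thus applies with $T=\bar X$ and $\eta=Ce^{-K}\le\tau^2$. The corrected algorithm is $26\tau^2$-zCDP and has output law $\mathsf{RR}(\mathbf D)^{\otimes m}$. Lemma 3 finishes the proof. ∎

## 4 DP Sampling Algorithms for Bounded Covariance

We prepend a 1 to every input point. From here on, a dataset is any $n$-tuple of vectors in $\mathbb R^D$, where $D=d+1$. Write $S_J(x)=\sum_{i\in J}x_ix_i^\top$ and $S(x)=S_{[n]}(x)$. For Gaussian input, $S$ encodes the sample mean and covariance, so it is sufficient. Set
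$$M=Lm,\quad\varepsilon_0=\tau\sqrt M,\quad n=\Big\lceil C_1\Big(M+\frac{LK\sqrt M}{\tau}\Big)\Big\rceil,\quad\ell=\Big\lfloor\frac n{16000K}\Big\rfloor,\quad h=\lfloor c_2n\rfloor,$$
where $c_2$ is a small absolute constant fixed in Appendix B. For every absolute constant $C$ that arises below, our choices ensure
$$n\ge C(M+K),\quad n^2\ge CLDKM,\quad\varepsilon_0\ge\frac{CLKM}n,\quad\tau\ell\ge C\sqrt M,\quad\varepsilon_0h\ge Km,\quad\ell\le h.\tag{5}$$

### 4.1 Building-block: Resampling

Let $H$ be a uniformly random $n\times M$ matrix with orthonormal columns. View $x$ as a $D\times n$ matrix with $S=xx^\top\succ0$. By Eaton (1989, Proposition 7.3), $Z=xH$ has density
$$\pi_S(Z)=\det(S)^{-M/2}f_S(Z),\qquad f_S(Z)=\text{const}\cdot\det(I-Z^\top S^{-1}Z)^\nu\,\mathbf 1\{ZZ^\top\prec S\},$$
where $\nu=(n-M-D-1)/2$ and the constant does not depend on $S$.

Split $Z$ into $m$ blocks of $L$ columns. If a block's top row $g$ has $\|g\|\ge1$, choose a unit vector $v=v(g)$ with $\langle g,v\rangle=1$. The block times $v$ then has the form $(1,z)$, and we output $\mathsf{RR}(z)$. If $\|g\|<1$, we output a uniform cell. Let $P_S$ be the law of the resulting tuple $Y$. It satisfies (2).

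**Lemma 6.** *For the matrices $S$ that arise from Gaussian input, there are distributions $P^*_S$ with $|P^*_S(y)/P_S(y)-1|\le e^{-L/4}$ for all $y$, such that $\mathbb EP^*_{S(X)}=\mathsf{RR}(\mathbf D)^{\otimes m}$ for every nondegenerate Gaussian $\mathbf D$.*

To describe how $P_S$ varies with $S$, define
$$V=S-ZZ^\top,\quad G=\nu(V^{-1}-S^{-1}),\quad\Gamma(S,y)=\mathbb E[G\mid Y=y],\quad F_S(y)=\det(S)^{M/2}P_S(y).$$
Then $G=\nabla_S\ln f_S$ and $\Gamma=\nabla_S\ln F_S$, and both are positive semidefinite. Differentiation under the integral is valid because $\nu>1$ makes $f_S$ continuously differentiable with compact support.

**Lemma 7.** *For all $S\succ0$ and all $y$:*

(a) *$f_S(Z)$ and $F_S(y)$ are nondecreasing in $S$ in the semidefinite order.*

(b) *$\operatorname{tr}(S\Gamma)\le CKM$. Consequently $F_{(1-\theta)S}(y)\ge e^{-CKM\theta}F_S(y)$ for $0\le\theta\le1/2$.*

(c) *If $0\preceq B\preceq S/4$, then $F_{S-B}(y)\ge F_S(y)\,(1-2\operatorname{tr}(\Gamma B)/\nu)_+^\nu$. If also $ZZ^\top\preceq S/2$, then $f_{S-B}(Z)\ge f_S(Z)\,e^{-4\operatorname{tr}(GB)}$.*

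(d) *Let $Z\sim\pi_S$. For fixed $v\ne0$, the ratio $\xi=v^\top Gv/v^\top S^{-1}v$ satisfies $\|\xi-M/2\|_{L^s}\le C\sqrt{Ms}$ for $2\le s\le10M$. Also, $ZZ^\top\preceq S/2$ except with probability $e^{-10M}$.*

Both lemmas are proved in Appendix A. Part (b) is the key estimate. The matrix $G$ blows up at the edge of the support of $\pi_S$, but no observed $y$ can force $Z$ to that edge, because any one output can be explained by randomized response.

### 4.2 Building-block: Stable Weights

We use a variant of the weights of Brown et al. (2023). For $0\le j\le2\ell$, call $J\subseteq[n]$ *$j$-tame* if $(100\ell-j)x_ix_i^\top\preceq S_J$ for all $i\in J$. Unions of $j$-tame sets are $j$-tame, so there is a largest one, $J_j(x)$, and it grows with $j$. Deleting one element from a $j$-tame set $J$ leaves a $(j+1)$-tame set, since what remains of $S_J$ is at least $(1-\frac1{100\ell-j})S_J$. Define
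$$w_i(x)=\tfrac1\ell\,\big|\{0\le j<\ell:i\in J_j(x)\}\big|,\qquad\hat S(x)=\sum_iw_i(x)\,x_ix_i^\top .$$

We need three more notions.

- A dataset is *good* if $S\succ0$, $200\ell\,x_ix_i^\top\preceq S$ for all $i$, and $S_J\preceq S/100$ whenever $|J|\le2h$. In this section, $\Delta(x)$ is the Hamming distance from $x$ to the good datasets.
- A dataset is *admissible* if it has a *core*. This is a 0-tame set $\mathcal C$ of size at least $n-\ell$ such that $S_{\mathcal C}\succ0$, and $S_J\preceq S_{\mathcal C}/50$ for all $J\subseteq\mathcal C$ with $|J|\le2h$.
- A *$k$-removal* of $x$ is a matrix $\sum_iu_ix_ix_i^\top$ with $0\le u_i\le w_i(x)$ and $\sum_iu_i\le2k$. It is a convex combination of matrices $S_J$ with $|J|\le2k$ and $J$ inside the support of $w$.

**Lemma 8.**

(a) *Suppose $x$ differs from a good dataset on a set $J$ with $|J|\le h$. The dataset $x^J$ obtained by zeroing those entries is admissible, and $\hat S(x^J)=S_{J^c}(x)$. If $|J|\le\ell$, then $x$ is admissible and $S_{J^c}(x)\preceq\hat S(x)\preceq S(x)$.*

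(b) *If $x$ is admissible and $w_i>0$, then $x_i^\top\hat S^{-1}x_i\le1/\ell$. For $k\le h$, every $k$-removal of an admissible $x$ is at most $\hat S/25$.*

(c) *If $x,x'$ are admissible and at distance $k$, then $\hat S(x)-B=\hat S(x')-B'$ for some $k$-removals $B$ of $x$ and $B'$ of $x'$.*

*Proof.* (a) The set $J^c$ retains at least $0.99$ times the good dataset's matrix $S$. So it is 0-tame and has every property of a core except possibly the size. Adding the zero vectors gives the core $[n]$ for $x^J$. Members of a 0-tame set have weight 1, which gives the claims about $\hat S$.

(b) The set $J_\ell$ contains the core $\mathcal C$ and the support of $w$. It has at most $\ell$ elements outside $\mathcal C$, so $S_{\mathcal C}\succeq\frac{98}{99}S_{J_\ell}$. Hence $x_ix_i^\top\preceq S_{\mathcal C}/(98\ell)\preceq\hat S/(98\ell)$ for $i\in J_\ell$. Splitting a removal into core and non-core terms bounds it by $\hat S/50+\hat S/98\preceq\hat S/25$.

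(c) Take $u_i=w_i(x)$ where the datasets differ, and $u_i=(w_i(x)-w_i(x'))_+$ elsewhere. Define $u'$ symmetrically. At a shared position $u_i\le k/\ell$. This is trivial if $k>\ell$, and otherwise holds because $i\in J_j(x)$ implies $i\in J_{j+k}(x')$. Moreover, $u_i=0$ at shared positions in the core of $x'$. So $\sum_iu_i\le k+\ell\cdot k/\ell=2k$, and likewise for $u'$. ∎

Call a good dataset *$y$-typical* if, for a suitable absolute constant $C_2$,
$$x_i^\top\Gamma(S,y)\,x_i\le\frac{C_2LKM}n\ \text{ for all }i,\qquad S_J\preceq\frac{C_2L|J|}n\,S\ \text{ whenever }|J|\ge D .$$
Also let $W_k=\max_{|J|=k}(\det S/\det S_{J^c})^{M/2}$. Appendix B proves the following.

**Lemma 9.** *For Gaussian input, conditionally on almost every value of $S$:*

(a) *$\Pr[\Delta\ge k]\le2e^{-cKk}$ for $0\le k\le\ell$.*

(b) *$\|W_k\|_{L^4}\le e^{10KMk/n}$ for $k\le h$.*

(c) *For every $y$, the dataset is $y$-typical with probability at least $1-e^{-L/2}$.*

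### 4.3 Building-block: The Lower Envelope

For every dataset $x$, define
$$Q_x(y)=\inf_{x'\text{ admissible}}e^{\varepsilon_0\,\mathrm{dist}(x,x')}P_{\hat S(x')}(y),\qquad\bar Q_x=\frac{Q_x}{\sum_yQ_x(y)},$$
where $\mathrm{dist}$ is Hamming distance. As a partial infimum of a Borel function, $Q_x(y)$ is universally measurable in $x$. It is positive by (2). The triangle inequality shows that $x\mapsto\bar Q_x$ is $2\varepsilon_0$-DP.

We show that the envelope changes little, both for a fixed dataset and for a fixed output.

**Lemma 10.**

(a) *If $x$ is admissible, then $Q_x\le P_{\hat S(x)}$ and $\sum_yQ_x(y)\ge1-e^{-3M}$. In particular, $\|\bar Q_x-P_{\hat S(x)}\|_{TV}\le e^{-3M}$.*

(b) *If $x$ is $y$-typical, then $Q_x(y)=P_{S(x)}(y)$.*

*Proof.* Taking $x'=x$ gives the upper bounds. Now let $x'$ be admissible at distance $k\ge1$. If $k>h$, its term in the infimum is at least $e^{\varepsilon_0h-Km}\ge1$, so it can be ignored.

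For $k\le h$, write $\hat S-B=\hat S'-B'$ as in Lemma 8(c). By Lemma 8(b),
$$\det\hat S\ge\det(\hat S'-B')\ge e^{-2\operatorname{tr}(\hat S'^{-1}B')}\det\hat S'\ge e^{-4k/\ell}\det\hat S'.$$
We have $2M/\ell\le\varepsilon_0/2$ by (5), and $\hat S'\succeq\hat S-B$. So Lemma 7(a) gives
$$e^{\varepsilon_0k}\,\pi_{\hat S'}(Z)\ge e^{\varepsilon_0k/2}\det(\hat S)^{-M/2}f_{\hat S-B}(Z).\tag{6}$$

(a) Call $Z$ *calm* if $ZZ^\top\preceq\hat S/2$ and $x_i^\top Gx_i\le\varepsilon_0/16$ whenever $w_i>0$, with $G$ computed at $\hat S$. Under $\pi_{\hat S}$, Lemmas 7(d) and 8(b) give $\|x_i^\top Gx_i\|_{L^{10M}}\le CM/\ell\le\varepsilon_0/(16e)$. So $Z$ is calm except with probability $(n+1)e^{-10M}\le e^{-3M}$.

For calm $Z$ we have $4\operatorname{tr}(GB)\le\varepsilon_0k/2$. By Lemma 7(c), the right side of (6) is then at least $\pi_{\hat S}(Z)$. Calmness does not depend on $x'$, so $Q_x(y)\ge\Pr[Z\text{ calm},\,Y=y]$. Now sum over $y$.

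(b) Here $\hat S=S$. After integrating (6) against $\Pr[Y=y\mid Z]$, it suffices to show $F_{S-B}(y)\ge e^{-\varepsilon_0k/2}F_S(y)$. Put $\beta=C_2LKM/n$.

If $k\le D$, then $\operatorname{tr}(\Gamma B)\le2k\beta$, and $4k\beta/\nu\le1/2$ by (5). Lemma 7(c) bounds the ratio $F_{S-B}/F_S$ below by $e^{-8k\beta}$.

If $k>D$, then $B\preceq\theta S$ with $\theta=\min(1/25,\,2C_2Lk/n)$. Lemma 7(a,b) bounds the ratio below by $e^{-Ck\beta}$.

Both bounds suffice, since $\varepsilon_0\ge C\beta$ by (5). ∎

### 4.4 Strong Multi-Sampling, zCDP

> **Algorithm 2: Bounded covariance, before correction**
>
> **Input:** $n$ points of $\mathbb R^d$
>
> 1. Prepend a 1 to each point to obtain $x$.
> 2. If $\Delta(x)+N(0,\tau^{-2})\le\ell/2$, return $y\sim\bar Q_x$. Otherwise return $y\sim\mathbf U$.

**Theorem 11.** *There is an $\frac{\varepsilon^2}{2}$-zCDP strong $(m,\alpha)$-sampler for $N^d(\le R,\preceq\kappa)$ with sample complexity $O(mL+d\sqrt m\,L^{5/2}/\varepsilon)$.*

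*Proof. Privacy.* First let $x,x'$ be admissible neighbors. We claim that every nonempty event $\mathcal Y$ satisfies
$$\ln\frac{\bar Q_x(\mathcal Y)}{\bar Q_{x'}(\mathcal Y)}\le C\tau\sqrt{\ln(e/q)},\qquad\text{where }q=\bar Q_x(\mathcal Y).\tag{7}$$
If $q\le e^{-M}$, this follows from pure DP, since $2\varepsilon_0=2\tau\sqrt M$.

Suppose $q>e^{-M}$. Put $S_t=(1-t)\hat S(x)+t\hat S(x')$ and $\varphi(t)=P_{S_t}(\mathcal Y)$. With $B,B'$ from Lemma 8(c),
$$\tfrac{d}{dt}\ln\pi_{S_t}(Z)=\operatorname{tr}\big((G-\tfrac M2S_t^{-1})(B'-B)\big).$$
The matrix $B'-B$ is a signed combination of matrices $vv^\top$ with total weight at most 4. Since $S_t\succeq\hat S(x)-B=\hat S(x')-B'$, Lemma 8(b) gives $v^\top S_t^{-1}v\le2/\ell$ for each of them. By Lemma 7(d), the derivative has $L^s$ norm at most $C\sqrt{Ms}/\ell\le\tau\sqrt s$ for $2\le s\le10M$.

Hölder's inequality now gives $|\varphi'|\le\tau\sqrt s\,\varphi^{1-1/s}$, that is, $|(\varphi^{1/s})'|\le\tau/\sqrt s$. Choose $s=2+\ln(1/\varphi(0))$, which is at most $M+3$ by Lemma 10(a). Then $\varphi(0)^{1/s}\ge1/e$, so
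$$\varphi(1)\ge\varphi(0)\,(1-e\tau/\sqrt s)^s\ge\varphi(0)\,e^{-6\tau\sqrt s}\ge e^{-2M}.$$
By Lemma 10(a), passing from $\varphi(0),\varphi(1)$ to $\bar Q_x(\mathcal Y),\bar Q_{x'}(\mathcal Y)$ changes the log-ratio by at most $4e^{-M}\le\tau$. This proves (7).

Now take arbitrary neighbors, and suppose the noisy distance is released along with $y$. Its privacy loss is $N(\sigma^2/2,\sigma^2)$ for some $\sigma\le\tau$. The remaining loss $\mathcal L$ is zero if the test fails and is $\ln(\bar Q_x(y)/\bar Q_{x'}(y))$ otherwise.

- If $\Delta(x)<\ell$, both datasets are admissible. Applying (7) to the set where this log-ratio exceeds $u$ gives $\Pr[\mathcal L>u]\le e^{1-cu^2/\tau^2}$.
- If $\Delta(x)\ge\ell$, the test passes with probability at most $e^{-\tau^2\ell^2/8}\le e^{-M}$. Since $\mathcal L\le2\tau\sqrt M$, we get $\Pr[\mathcal L>u]\le e^{-u^2/4\tau^2}$.

By Lemma 1(a), Algorithm 2 is $C\tau^2$-zCDP.

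*Independence.* Condition on $S$ and fix $y$. Let $p$ be the probability that the test passes on $X$. Then $A_X(y)/P_S(y)=a_1+a_2$, where
$$a_1=p\,\frac{\bar Q_X(y)}{P_S(y)},\qquad a_2=(1-p)\frac{\mathbf U(y)}{P_S(y)}\le(1-p)\gamma^{-m}\le(1-p)e^M .$$

We first show that both terms are bounded in $L^2$. If $\Delta\le\ell/4$, then $1-p\le e^{-\tau^2\ell^2/32}\le e^{-10M}$. Lemma 9(a) gives $\Pr[\Delta>\ell/4]\le2e^{-cn}\le e^{-10M}$. So $\|a_2\|_{L^2}\le1$.

For $a_1$ we split by the value $k$ of $\Delta$. Let $J$ be the positions where $X$ differs from a nearest good dataset. Lemma 7(a) says that $P_{S'}\le(\det S/\det S')^{M/2}P_S$ whenever $0\prec S'\preceq S$.

- If $k\le\ell$, Lemmas 8(a) and 10(a) give $a_1\le2W_k$. By Lemma 9 and $n\ge CM$, these values contribute at most $\sum_k2\|W_k\|_{L^4}\Pr[\Delta\ge k]^{1/4}\le C$ to the norm.
- If $\ell<k\le h$, then $p\le e^{-\tau^2k^2/8}\le e^{-4\varepsilon_0k}$. Also $\bar Q_X\le e^{2\varepsilon_0k}\bar Q_{X^J}\le2e^{2\varepsilon_0k}W_kP_S$, and $\|W_k\|_{L^4}\le e^{\varepsilon_0k}$. So each value contributes at most $2e^{-\varepsilon_0\ell}\le2e^{-M}\le2/n$.
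- If $k>h$, the same bound on $p$ and (2) give $a_1\le e^{-4\varepsilon_0h+Km}\le1$.

Thus $\|a_1+a_2\|_{L^2}\le C$. If $X$ is $y$-typical, Lemma 10 gives $|a_1+a_2-1|\le Ce^{-3M}$. Lemma 9(c) and Cauchy–Schwarz therefore yield
$$\mathbb E\big[\,|A_X(y)/P_S(y)-1|\ \big|\ S\big]\le Ce^{-L/4}.$$

By Lemma 6, the same bound holds with $P^*_S$ in place of $P_S$. Apply Lemma 4 with target $P^*_S$ and $\eta=Ce^{-L/4}\le\tau^2$. The corrected algorithm is $C\tau^2$-zCDP, which is enough for small $c_0$. Its output law is exactly $\mathsf{RR}(\mathbf D)^{\otimes m}$, so Lemma 3 applies. ∎

**Remark 12.** Cheu and Nayak (2024, Theorem 30) state a lower bound for zCDP weak $(d+1,\alpha)$-sampling that includes the terms $d^2/\alpha^2+d^2/\alpha\varepsilon$. When $R$ and $\kappa$ are polynomial in $d$, Theorem 11 uses only $\tilde O(d^{3/2}/\varepsilon)$ samples. So those terms are not a lower bound for general $R$ and $\kappa$. Their argument takes $R$ and $\kappa$ so large that the other terms dominate.

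### 4.5 Strong Multi-Sampling, Pure DP

**Theorem 13.** *There is an $\varepsilon$-DP strong $(m,\alpha)$-sampler for $N^d(\le R,\preceq\kappa)$ with sample complexity $O(mdL^3/\varepsilon)$.*

*Proof.* First take $m=1$ and use $\tau=c_0\varepsilon/\sqrt L$. The relations (5) and Lemmas 6–10 still hold, and $n=O(dL^3/\varepsilon)$. Draw a cell from $\bar Q_x$ and return a uniform point in it. This is $\varepsilon$-DP because $2\varepsilon_0=2c_0\varepsilon$. By Lemmas 3, 6, 9(c) and 10(a), the error is at most $3\gamma+e^{-L/4}+e^{-L/2}+e^{-3L}\le\alpha$.

For general $m$, run this sampler with error $\alpha/m$ on $m$ disjoint batches, as in Cheu and Nayak (2024, Corollary 10). ∎

## 5 Lower Bounds for Multi-Sampling

### 5.1 A Recipe for Independent Outputs

**Lemma 14.** *Let $A$ be a weak $(m,\alpha)$-sampler for a family $(\mathbf D_\theta)$, with $\alpha\le1/4$. Draw $\theta$ from a prior, and let $\mathcal I$ be the mutual information between $\theta$ and the first output.*

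(a) *If $A$ is $\varepsilon$-DP, then $n\ge m\mathcal I/\varepsilon$. If it is $\frac{\varepsilon^2}2$-zCDP, then $n\ge\sqrt{2m\mathcal I}/\varepsilon$.*

(b) *Suppose a test on pairs $(\theta,y)$ accepts with probability at least $3/4$ when $y\sim\mathbf D_\theta$. Suppose also that for every fixed $y$ it accepts with prior probability at most $e^{-u}$. Then $\mathcal I\ge u/2-\ln2$.*

*Proof.* (a) Any two datasets are at distance at most $n$. By group privacy and convexity,
$$m\,\mathrm{KL}(\hat{\mathbf D}_\theta\|\hat{\mathbf D}_{\theta'})=\mathrm{KL}(\hat{\mathbf D}_\theta^{\otimes m}\|\hat{\mathbf D}_{\theta'}^{\otimes m})$$
is at most $\varepsilon n$ in the first case and $\varepsilon^2n^2/2$ in the second. Convexity also gives $\mathcal I\le\sup_{\theta,\theta'}\mathrm{KL}(\hat{\mathbf D}_\theta\|\hat{\mathbf D}_{\theta'})$.

(b) The test accepts $\theta$ and the first output with probability at least $1/2$. Under the product of their marginals, it accepts with probability at most $e^{-u}$. Apply data processing. ∎

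### 5.2 Known Covariance

**Theorem 15.** *Let $\alpha\le1/4$ and $R\ge32\sqrt d$. A weak $(m,\alpha)$-sampler for $N^d(\le R,I)$ requires*
$$n=\Omega\Big(\frac{md\ln(R/\sqrt d)}\varepsilon\Big)\ \text{under $\varepsilon$-DP},\qquad n=\Omega\Big(m+\frac{\sqrt{md\ln(R/\sqrt d)}}\varepsilon\Big)\ \text{under $\tfrac{\varepsilon^2}2$-zCDP}.$$

*Proof.* Draw $\mu$ uniformly from the ball of radius $R$, and accept if $\|y-\mu\|\le2\sqrt d$. Markov's inequality and a volume comparison verify Lemma 14(b) with $u=d\ln\frac R{2\sqrt d}\ge4\ln2$. So $\mathcal I\ge u/4$, and Lemma 14(a) gives the terms involving $\varepsilon$.

For the term $m$, take two means at distance 4. The Gaussians have KL divergence 8 and total variation distance above $0.95$. The two output marginals are therefore at distance above $0.45$. Pinsker's inequality and data processing give $0.4m\le8n$. ∎

In particular, some bound on the mean is necessary under both privacy notions.

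### 5.3 Bounded Covariance

Like Zare Moayedi et al. (2026), we hide the parameter in a cross-covariance. Their bound assumes joint accuracy and allows dependence. Ours assumes independence and needs only marginal accuracy.

**Theorem 16.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$, $\kappa\ge2$, $R\ge0$ and $\alpha\le1/4$. A weak $(m,\alpha)$-sampler for $N^d(\le R,\preceq\kappa)$ requires*
$$n=\Omega\Big(\frac{md\ln\kappa}\varepsilon\Big)\ \text{under $\varepsilon$-DP},\qquad n=\Omega\Big(\frac{d\sqrt m+\sqrt{md\ln\kappa}}\varepsilon\Big)\ \text{under $\tfrac{\varepsilon^2}2$-zCDP}.$$

*Proof.* Let $b=\lfloor d/2\rfloor$ and $a=1/20$. Let $\theta$ be a $b\times b$ matrix with i.i.d. $N(0,a^2/b)$ entries, conditioned on $\|\theta\|\le3a$. For large $b$, this conditioning at most doubles probabilities.

For $1\le s\le\sqrt{\kappa/2}$, let $\mathbf D_\theta$ be the law of $(sg,\ s\theta g+g')$, where $g,g'\sim N(0,I_b)$ are independent. Add an independent standard coordinate if $d$ is odd. The covariance has eigenvalues in $[0.85^2,1.15^2s^2]$. Dividing by $0.85$ puts the family in the class, and we suppress this fixed rescaling.

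*Information in one output.* For $s=1$, accept $y=(y_1,y_2)$ if $y_2^\top\theta y_1>\frac{a^2}4\|y_1\|\|y_2\|$. When $y\sim\mathbf D_\theta$ and $b\to\infty$, we have $y_2^\top\theta y_1/b\to a^2$ and $\|y_1\|\|y_2\|/b\to\sqrt{1+a^2}$ in probability. For fixed $y$, the test accepts with probability at most $2e^{-a^2b/32}$. So $\mathcal I\ge cd$ for $d\ge d_0$.

For $s=\sqrt{\kappa/2}$, accept if $\|y_1\|\ge s\sqrt b/2$ and $\|y_2-\theta y_1\|\le2\sqrt b$. This also holds with probability tending to 1. For fixed $y$ meeting the first condition, $\theta y_1$ is, before conditioning, a spherical Gaussian with standard deviation at least $as/2$. So the test accepts with probability at most $2(C/s)^b$.

One of these two families has $\mathcal I\ge cd\ln\kappa$. Lemma 14(a) gives the terms involving $\kappa$.

*The term $d\sqrt m/\varepsilon$.* Take $s=1$. Mutual information is a supremum over finite partitions. We may therefore quantize all outputs by one finite partition and keep $\mathcal I\ge cd$. Let $q_\theta$ be the law of one quantized output. Each $q_\theta(y)$ is smooth in $\theta$, and is either positive or identically zero. Discard the latter values and put $\mathcal J(\theta)=\sum_y\|\nabla q_\theta(y)\|_F^2/q_\theta(y)$.

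A Gaussian $N(0,\sigma^2I)$ conditioned on a convex set satisfies the log-Sobolev inequality $\operatorname{Ent}(f)\le\frac{\sigma^2}2\mathbb E[\|\nabla f\|^2/f]$ (Bobkov and Ledoux, 2000). Applying it to $f(\theta)=q_\theta(y)$ and summing over $y$ gives $\mathcal I\le\frac{a^2}{2b}\mathbb E\mathcal J$. So $\mathcal J(\theta)\ge cd^2$ for some $\theta$, which we now fix.

The score of input $X_i$ is $\Psi_i=g_i'g_i^\top$, whose entries are centered and orthonormal. The score of the whole output $Y$ is $\sum_i\mathbb E[\Psi_i\mid Y]$. Since the outputs are independent,
$$m\mathcal J(\theta)=\mathbb E\Big\|\sum_i\mathbb E[\Psi_i\mid Y]\Big\|_F^2\le n\sum_i\mathbb E\big\|\mathbb E[\Psi_i\mid Y]\big\|_F^2 .$$
By Bessel's inequality, the $i$th summand is at most
$$\mathbb E\,\chi^2(P_{X_i|Y}\|P_{X_i})=\mathbb E\,\chi^2(P_{Y|X_i}\|P_Y)\le e^{\varepsilon^2}-1\le2\varepsilon^2 .$$
The middle inequality uses $D_2\le\varepsilon^2$ on neighbors and joint convexity of $\chi^2$. Hence $cmd^2\le2n^2\varepsilon^2$. ∎

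For $d<d_0$, the lower bounds in Table 1 already follow from Theorem 15.

## A Properties of Resampling

*Proof of Lemma 6.* The top row of $Z$ is $\mathbf 1^\top H$. It is independent of the data, and is distributed as $M$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Any $k\le M$ such coordinates have joint density at most $(2\pi)^{-k/2}$. The unit ball of $\mathbb R^L$ has volume at most $\pi^{L/2}$. So the set $\mathcal F$ of blocks with $\|g\|<1$ contains any given $k$ blocks with probability at most $2^{-Lk/2}$.

Let $\mathcal T$ be the set of blocks outside $\mathcal F$ on which $\mathsf{RR}$ takes its truthful branch. For each $T\subseteq[m]$, define $\omega(T)$ by
$$\frac1{\omega(T)}=\frac{\Pr[\mathcal T=T]}{(1-\gamma)^{|T|}\gamma^{m-|T|}}=\mathbb E\big[\gamma^{-|\mathcal F|}\mathbf 1\{\mathcal F\cap T=\emptyset\}\big].$$
This lies between $1-m2^{-L/2}$ and $(1+2^{-L/2}/\gamma)^m$, so $|\omega-1|\le e^{-L/4}$.

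Set $P^*_S(y)=\mathbb E[\omega(\mathcal T)\mathbf 1\{Y=y\}]$, with $Z\sim\pi_S$. This is a probability distribution because the law of $\mathcal T$ does not depend on the data.

Given $H$, the points $z$ from the blocks outside $\mathcal F$ are orthonormal linear combinations of the inputs, each with coefficients summing to 1. They are therefore i.i.d. from $\mathbf D$. The weight $\omega$ makes each block truthful independently with probability $1-\gamma$, and the other blocks output uniform cells. Hence $\mathbb EP^*_{S(X)}=\mathsf{RR}(\mathbf D)^{\otimes m}$. ∎

*Proof of Lemma 7.* Part (a) is immediate from the formula for $f_S$. Below we use the standard bounds $\|\chi^2_k-k\|_{L^s}\le C(\sqrt{ks}+s)$ and, for $s\le k/4$, $\|1/\chi^2_k\|_{L^s}\le C/k$. In ratios, the chi-square variables are independent.

(b) Let $z_j$ be the $j$th column of $Z$, and let $\zeta_j=z_j^\top V^{-1}z_j$. Then $\operatorname{tr}(SG)=\nu\sum_j\zeta_j$.

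Condition on the other columns, which fixes $V_j=V+z_jz_j^\top$. The density of $z_j$ is proportional to $(1-z_j^\top V_j^{-1}z_j)_+^\nu$, so $t=z_j^\top V_j^{-1}z_j\sim\mathrm{Beta}(D/2,\nu+1)$. Thus $\zeta_j=t/(1-t)\sim\chi^2_D/\chi^2_{2\nu+2}$, and $\|\zeta_j\|_{L^K}\le CK/n$.

The column $z_j$ affects just one factor of $\Pr[Y=y\mid Z]$, and that factor lies in $[e^{-K},1]$. Conditioning further on $Y=y$ therefore multiplies the density of $z_j$ by at most $e^K$. By Jensen's inequality,
$$\mathbb E[\zeta_j\mid Y=y]\le\big(e^K\,\mathbb E\zeta_j^K\big)^{1/K}\le CK/n .$$
Summing over the $M$ columns gives $\operatorname{tr}(S\Gamma)\le CKM$. This holds at every $S$, so $\frac d{dt}\ln F_{e^tS}(y)\le CKM$ for all $t$. Integrating gives the second claim.

(c) Write $B=EE^\top$, and put $\Lambda=I-E^\top S^{-1}E\succeq I/2$. Let
$$\Pi=\Lambda^{-1/2}E^\top(V^{-1}-S^{-1})E\,\Lambda^{-1/2}\succeq0 .$$
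Then $\nu\operatorname{tr}\Pi\le2\operatorname{tr}(GB)$. If $\Pi\prec I$, then $V-B\succ0$, and Sylvester's determinant identity gives
$$\frac{f_{S-B}(Z)}{f_S(Z)}=\Big(\frac{\det(I-E^\top V^{-1}E)}{\det\Lambda}\Big)^\nu=\det(I-\Pi)^\nu .$$
In all cases, then, the ratio is at least $(1-\operatorname{tr}\Pi)_+^\nu$. Average over $Z$ given $Y=y$ and use the convexity of $u\mapsto(1-u)_+^\nu$. This proves the first claim.

If $ZZ^\top\preceq S/2$, then $V^{-1}-S^{-1}\preceq S^{-1}$, so $\Pi\preceq I/2$. Hence $\det(I-\Pi)\ge e^{-2\operatorname{tr}\Pi}$, which proves the second claim.

(d) By a linear change of coordinates, assume $S=I$ and $v=e_D$. The rows of $Z$ are then the first $M$ coordinates of uniformly random orthonormal vectors $o_1,\dots,o_D\in\mathbb R^n$. The matrix $V$ is the Gram matrix of their last $n-M$ coordinates.

Consider the vectors that are supported on those last coordinates and orthogonal to $o_1,\dots,o_{D-1}$. They form a subspace of dimension $2\nu+2$, and $1/(V^{-1})_{DD}$ is the squared length of the projection of $o_D$ onto it. Since $o_D$ is a uniform unit vector in a space of dimension $2\nu+2+M$ containing this subspace, $\xi\sim\nu\chi^2_M/\chi^2_{2\nu+2}$. The chi-square bounds give
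$$\|\xi-M/2\|_{L^s}\le C\big(\sqrt{Ms}+s+M\sqrt{s/n}\big)\le C\sqrt{Ms}.$$

Finally, for a unit vector $v$ we have $\|Z^\top v\|^2\sim\mathrm{Beta}(M/2,(n-M)/2)$. Since $n\ge CM$, this exceeds $1/8$ with probability at most $e^{-cn}$. A $\frac12$-net of size $5^D$ shows that $\|Z\|^2\le1/2$ except with probability $5^De^{-cn}\le e^{-10M}$. ∎

## B Gaussian Datasets

*Proof of Lemma 9.* By rotation invariance, the data matrix factors as $X=T\Xi$. Here $T$ is a function of $S$ with $TT^\top=S$. The matrix $\Xi$ is independent of $S$. Its first row is $\mathbf 1^\top/\sqrt n$, and its other rows form a uniform orthonormal frame in $\mathbf 1^\perp$.

The quantities $\Delta$ and $W_k$, and the inequalities comparing $S_J$ with $S$, are invariant under invertible linear maps. They therefore depend only on $\Xi$. We may study them unconditionally, with $X_i=(1,g_i)$ and $g_i\sim N(0,I_d)$. Standard Gaussian matrix bounds give $S\succeq\frac n2I$ except with probability $e^{-cn}$, and for each fixed $J$,
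$$\Pr\big[\|S_J\|^{1/2}>2\sqrt{|J|}+\sqrt d+t\big]\le e^{-t^2/2}.\tag{8}$$

(a) Take $t=\sqrt n/40$ in (8). If $c_2$ is small enough, a union bound gives $S_J\preceq\frac n{400}I$ for all $|J|\le2h$, except with probability $e^{-cn}$.

Suppose these events hold and $|\mathcal O|\le\ell$. After zeroing the entries in $\mathcal O$, we have $S\succeq\frac n4I$, and all squared norms are at most $20K$. That dataset is good, so $\Delta\le|\mathcal O|$. By (1), for $0<k\le\ell$,
$$\Pr[\Delta\ge k]\le e^{-3Kk}+e^{-cn}.\tag{9}$$
The claim follows because $Kk\le n$.

(b) Fix $J$ of size $k$, with $1\le k\le h$. The determinant of $S$ is $n$ times that of the centered scatter matrix, and similarly for $J^c$. By the product formula for Wilks' statistic (Muirhead, 1982, Section 10.5),
$$\frac{\det S_{J^c}}{\det S}\sim\Big(1-\frac kn\Big)\prod_{i=1}^d\beta_i,\qquad\beta_i\sim\mathrm{Beta}\Big(\frac{n-k-i}2,\frac k2\Big)\text{ independent}.$$
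For $s=\lfloor n/8\rfloor$ we have $\mathbb E\beta_i^{-s}=\prod_{j=1}^s\big(1+\frac k{n-k-i-2j}\big)\le e^{k/4}$. Hence $\mathbb E(\det S/\det S_{J^c})^s\le e^{Dk}$. The sum of these moments over all $J$ of size $k$ is at most $e^{2Kk}$. Since $2M\le s$, Jensen's inequality gives $\|W_k\|_{L^4}\le e^{KMk/s}\le e^{10KMk/n}$.

(c) By (9), the dataset is good except with probability $2e^{-3K}$. Take $t^2=4L|J|$ in (8) and a union bound over $J$. This gives $S_J\preceq50L|J|S/n$ for all $|J|\ge D$, except with probability $2e^{-L}$.

For the remaining condition, fix $S$ and $y$. Then $X_i^\top\Gamma X_i=\Xi_i^\top(T^\top\Gamma T)\Xi_i$, where $T^\top\Gamma T$ is a fixed positive semidefinite matrix with trace $\operatorname{tr}(S\Gamma)\le CKM$. Concentration on the sphere gives $\|\langle v,\Xi_i\rangle^2\|_{L^s}\le Cs/n$ for every unit vector $v$. Expanding in eigenvectors, $\|X_i^\top\Gamma X_i\|_{L^s}\le CsKM/n$.

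Markov's inequality with $s=L$ shows that, for a large enough $C_2$, all $n$ of these forms are at most $C_2LKM/n$ except with probability $ne^{-L}$. The three failure probabilities sum to at most $e^{-L/2}$. ∎
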